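\documentclass[a4paper, 12pt]{article}
\usepackage{amssymb,amsmath}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{The Best Convergence Exponent of a Partially Informed Flock}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}-- We study $N$ point masses in $\R^n$ coupled by pair potentials and symmetric velocity alignment. The informed agents, which carry a fraction $p$ of the mass, also apply momentum feedback of unit gain toward a desired velocity. If all agents are informed, the convergence exponent is at most 1. For a partially informed group, we seek the supremum of the local convergence exponent over all graphs, weights and potentials, with no bound on the interaction gains. Let $n$ be fixed, let the mass ratios be bounded, and let $N\to\infty$. If the number of uninformed agents is much larger than $\sqrt{N\log N}$, the supremum is asymptotic to $2N/T(p)$, where $T$ is a product of two complete elliptic integrals. The best informed fraction is $8/\pi^2$. With equal masses and one informed agent, the supremum tends to 2. If the number of uninformed agents is positive and $o(\log N)$, it is asymptotic to $2N/\log N$. In the remaining range we determine it asymptotically within a factor of two. Our designs use the complete graph, large gains and prestressed formations, and the fast decay sets in only after a transient.

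\section{Introduction}

In many animal groups and robot teams, only some members know how the group should move. The others follow through their interactions with neighbors. It is natural to expect that informing more members makes the group settle sooner.

Wang {\it et al.} \cite{W} studied point masses with attractive/repulsive and alignment forces, in which an informed agent also regulates its momentum. They showed that, when all agents are informed, the velocity of the center of mass (CoM) converges with exponent 1 whatever the interactions are. This caps the convergence rate of the group. They also showed that one informed agent suffices for flocking, and remarked that the rate becomes hard to estimate as soon as a single agent is uninformed \cite[Remark 9]{W}. Su {\it et al.} \cite{Su} proved convergence results for a partially informed group with a changing graph.

The known rate estimates mostly describe a slowdown. For first-order agents the rate is the least eigenvalue of a grounded Laplacian \cite{PS}. With unit feedback gain it is at most the informed mass fraction, and it cannot decrease when another agent is informed. For symmetric platoons with a position reference, Hao and Barooah \cite{HB} found a stability margin of order $N^{-2}$, which they improved by asymmetric coupling. Freitas and Lancaster \cite{FL} optimized the spectral abscissa of a system of oscillators over the damping, for a given stiffness. Closest to our subject is the work on heterogeneous feedback gains \cite{MNM,MBDM,MZM}. In particular, Montanari {\it et al.} \cite{MBDM} sped up flocks by 20--40\% by optimizing these gains numerically for given interactions.

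In this paper we fix the on/off feedback of \cite{W} and optimize the interactions. We ask what becomes of the cap 1 when some agents are uninformed, and what fraction of the group it is best to inform. For large groups with bounded mass ratios, one uninformed agent raises the best local exponent to about $2N/\log N$. The largest value, about $8N/\pi^2$, is reached when the informed agents carry about $81\%$ of the mass. We know of no earlier determination of this optimum, even in order of magnitude.

The proofs use several classical ideas. The upper bounds start from the Krein--Langer factorization of a quadratic pencil \cite{KL} and a finite form of Liv\v{s}ic's triangular model \cite{Liv}. They are similar in spirit to Fano's limits on impedance matching \cite{Fano}. The constructions use a matrix version of Zobel's constant-resistance networks \cite{Z}, Soules' method of prescribing a spectrum \cite{Sou}, and Connelly's stress energies \cite{Con}.

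The problem is formulated in Section 2. Section 3 contains the main theorem and its proof. Section 4 discusses the cost of the speedup, Section 5 gives two exact examples, and Section 6 concludes. Three standard facts are collected in the Appendix.

\section{Problem Formulation}

Agent $i$ has mass $m_i>0$, position $x^i\in\R^n$ and velocity $v^i=\dot x^i$. Under control law (26) of \cite{W},
\begin{equation}
m_i\dot v^i=-\sum_{j\in{\cal N}_i}w_{ij}(v^i-v^j)-\sum_{j\in{\cal N}_i}\nabla_{x^i}V^{ij}(|x^i-x^j|)-h_im_i(v^i-v^0). \label{model}
\end{equation}
Here ${\cal N}_i$ is the set of neighbors of $i$ in a fixed connected undirected graph, $w_{ij}=w_{ji}>0$ on its edges, and $v^0$ is the desired velocity. Each $V^{ij}=V^{ji}$ is nonnegative and $C^2$, tends to infinity at $0$ and at $\infty$, and has a unique minimum. The total potential $V$ is the sum of $V^{ij}$ over the edges.

There are $N_1\ge1$ informed agents, with $h_i=1$, and $N_2=N-N_1$ uninformed agents, with $h_i=0$. Put
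\[ m=\sum_i m_i,\qquad p=\frac1m\sum_i h_im_i,\qquad q=1-p. \]

Let $\bar x$ be a local minimizer of $V$. We linearize (\ref{model}) at $\bar x$ in the frame moving with velocity $v^0$, and scale the displacement of agent $i$ by $\sqrt{m_i}$. This gives $\ddot y+D\dot y+Ky=0$, where
\[ D=(M^{-1/2}LM^{-1/2})\otimes I_n+H,\qquad H={\rm diag}(h_i)\otimes I_n. \]
Here $M={\rm diag}(m_i)$, $L$ is the weighted Laplacian, and $K\succeq0$ is the scaled Hessian of $V$. Connectivity gives $D\succ0$.

\medskip
\textbf{Definition 1}: A {\it design} consists of a graph, weights, potentials and a local minimizer $\bar x$. Its {\it convergence exponent} is
\[ \rho=\min\{-\re s:\ s\neq0,\ \det(s^2I+sD+K)=0\}>0. \]
For given $n$, $m_i$ and $h_i$, the supremum of $\rho$ over all designs is denoted by $\rho^*$.

\medskip
\textbf{Remark 1}: Call a design {\it nondegenerate} if $\ker K$ consists only of the infinitesimal rigid motions. Then nearby solutions of (\ref{model}) converge to a moving congruent copy of $\bar x$, with error $O(e^{-rt})$ for every $r<\rho$, by the standard theory of manifolds of equilibria \cite{Aul}. Our upper bounds hold for all designs, and our lower bounds use nondegenerate ones.

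\medskip
Let $u=(\sqrt{m_i/m})_{i=1}^N$, $A=p^{-1/2}u\otimes I_n$ and $B=HA$. Translation invariance and the definition of $p$ give
\begin{equation}
\begin{gathered}
KA=0,\qquad DA=B,\qquad D\succeq H\succeq BB^*,\\
B^*B=A^*B=I_n,\qquad A^*A=I_n/p.
\end{gathered} \label{AB}
\end{equation}
If $N_2=0$, then $B=A$ and $s=-1$ is a root, so $\rho^*\le1$. This is the cap found in \cite{W}. From now on $N_2\ge1$.

\section{Main Results}

\subsection{The Optimal Exponent}

For $\kappa\ge-1$ let $\Delta_\kappa(\theta)=\sqrt{1+\kappa\sin^2\theta}$. Define the complete elliptic integrals
\[ E(\kappa)=\int_0^{\pi/2}\Delta_\kappa\,d\theta,\qquad F(\kappa)=\int_0^{\pi/2}\frac{d\theta}{\Delta_\kappa}, \]
and set
\begin{equation}
T(p)=\sup_{\kappa\ge-1}\Big\{E(\kappa)^2-\frac{\kappa}{p}\Big\},\qquad 0<p<1. \label{T}
\end{equation}

\textbf{Lemma 1}: The supremum is attained at a unique point $\kappa_p>-1$, determined by $(E^2)'(\kappa_p)=1/p$, and $T(p)=E(\kappa_p)F(\kappa_p)$. The function $T$ is continuous, and $T(p)\ge\pi^2/4$ with equality only at $p=8/\pi^2$. Moreover,
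\[ T(p)\sim1/p\quad(p\to0),\qquad T(p)\sim\tfrac12\log(1/q)\quad(p\to1). \]

\textbf{Proof}: We have $(E^2)'=E\int\sin^2\theta/\Delta_\kappa$. By the Cauchy--Schwarz inequality,
\[ 2(E^2)''=\Big(\int\frac{\sin^2\theta}{\Delta_\kappa}\Big)^2-\int\Delta_\kappa\int\frac{\sin^4\theta}{\Delta_\kappa^3}<0. \]
Thus $(E^2)'$ decreases from $\infty$ to $1$ on $(-1,\infty)$, and $\kappa_p$ is unique and continuous in $p$. The identity $E^2-\kappa(E^2)'=EF$ gives the product formula. At $\kappa=0$ we have $E^2=\pi^2/4$ and $(E^2)'=\pi^2/8$, which gives the minimum.

As $p\to0$, we have $\kappa_p\to-1$, so $pT(p)\to1$. As $\kappa\to\infty$,
\[ E-\sqrt\kappa=\int_0^{\pi/2}\frac{d\theta}{\Delta_\kappa+\sqrt\kappa\sin\theta}=\frac{\log\kappa+O(1)}{4\sqrt\kappa}. \]
Hence $E^2=\kappa+\frac12\log(2+\kappa)+O(1)$ on $[-1,\infty)$. Maximizing in (\ref{T}) gives $T=\frac12\log(1/q)+O(1)$ as $p\to1$. \eop

A configuration is in {\it general position} if any $n+1$ of its points are affinely independent.

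\medskip
\textbf{Theorem 1}: Fix $n$, and let $N\to\infty$ with $N_1,N_2\ge1$ and $\max m_i/\min m_i$ bounded. Then:

$i$) In all cases, $(1-o(1))N/T(p)\le\rho^*\le(2+o(1))N/T(p)$.

$ii$) If $N_2/\sqrt{N\log N}\to\infty$, then $\rho^*\sim2N/T(p)$.

$iii$) If $N_2/\log N\to0$, then $\rho^*\sim N/T(p)\sim2N/\log N$.

\noindent The lower bounds are achieved by nondegenerate designs on the complete graph, and $\bar x$ may be any prescribed configuration in general position.

\medskip
Combining this with Lemma 1 gives the following.

\medskip
\textbf{Corollary 1}: For fixed $n$ and bounded mass ratios, the maximum of $\rho^*$ over the choice of informed agents is $(8/\pi^2+o(1))N$. Asymptotically optimal choices have $p\to8/\pi^2$. If the masses are equal and $N_1=o(N)$, then $\rho^*\sim2N_1$.

\medskip
Theorem 1 will follow from Theorems 2 and 3. Together they reduce the problem, up to a bounded number of agents, to one about a single nonsymmetric matrix.

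\subsection{Upper Bounds}

The first lemma is the Krein--Langer factorization \cite{KL}, adapted to (\ref{AB}).

\medskip
\textbf{Lemma 2}: For every design there is a complex matrix $C$ of order $nN$ such that $CA=B$, $C+C^*\succeq H$, and all eigenvalues of $C$ have real part at least $\rho$.

\textbf{Proof}: Put
\[ {\cal A}=\begin{pmatrix}0&I\\-K&-D\end{pmatrix},\qquad {\cal G}=\begin{pmatrix}D&I\\I&0\end{pmatrix}. \]
Then ${\cal GA}={\rm diag}(-K,I)$, and ${\cal G}$ is invertible with $nN$ positive eigenvalues. By Fact 1, ${\cal A}$ has an invariant subspace of dimension $nN$ on which ${\cal G}$ is nonnegative.

Suppose that $z=(0,y)$ lies in this subspace. Since $z^*{\cal G}z=0$, the Cauchy--Schwarz inequality gives $|y|^2=z^*{\cal GA}z=0$. So the subspace is a graph $\{(x,-Sx)\}$. Invariance says that $K=CS$, where $C=D-S$. Hence
\[ s^2I+sD+K=(sI+C)(sI+S). \]
Nonnegativity says that $D\succeq S+S^*$, so $C+C^*\succeq D\succeq H$. Since $D\succ0$, the matrix $C$ is invertible, and its eigenvalues are negatives of nonzero roots of the pencil. Finally $SA=C^{-1}KA=0$, so $CA=DA=B$. \eop

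\textbf{Theorem 2}: For any $n$, any masses and any $N_1,N_2\ge1$, every design satisfies the following bounds.

$i$) $\rho\le2Np$.

$ii$) For $\kappa\ge-1$ and $0<\eps<1$,
\[ \bigg(\int_0^1\sqrt{\kappa+\frac1{1-(1-\eps)t^2}}\,dt\bigg)^2-\frac\kappa p\le\frac{2N}\rho+\frac1{\eps\rho^2}. \]

$iii$) If $\rho>1$ and $0<\delta\le1$, then $\displaystyle\Big(\frac{\rho-1}{\rho+\delta}\Big)^N\le\delta^{-N_2}\sqrt{q/p}$.

\textbf{Proof}: Take $C$ from Lemma 2, with eigenvalues $\lambda_j$, and put $W=C^{-1}$. Then $WB=A$ and
\[ W+W^*=W(C+C^*)W^*\succeq WBB^*W^*=AA^*. \]
Taking traces gives $n/p\le2nN/\rho$, which is $i$).

For $ii$), choose an orthonormal basis in which $W$ is lower triangular. Write $W+W^*=\Gamma^*\Gamma$, where
\[ \Gamma=\begin{pmatrix}A^*\\(W+W^*-AA^*)^{1/2}\end{pmatrix},\qquad Z_0=\begin{pmatrix}I_n\\0\end{pmatrix},\qquad Z_0^*\Gamma=A^*. \]
Let $\gamma_j,a_j,b_j$ be the $j$th columns of $\Gamma,A^*,B^*$. Then $W_{jl}=\gamma_j^*\gamma_l$ for $l<j$, and $|\gamma_j|^2=2\re(1/\lambda_j)$. Also
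\begin{equation}
\sum|\gamma_j|^2\le2nN/\rho,\qquad\sum|a_j|^2=n/p,\qquad\sum|b_j|^2=n. \label{sums}
\end{equation}

Define $Z_j=Z_0-\sum_{l\le j}\gamma_lb_l^*$. Row $j$ of the equation $WB=A$ reads
\begin{equation}
\gamma_j^*Z_{j-1}=\lambda_j^{-1}b_j^*. \label{row}
\end{equation}
Therefore $Z_j=(I-\lambda_j\gamma_j\gamma_j^*)Z_{j-1}$. This factor is unitary, because $1-\lambda_j|\gamma_j|^2=-\lambda_j/\bar\lambda_j$. So each $Z_j$ has orthonormal columns, and the $n\times n$ matrices $Y_j=Z_0^*Z_j$ are contractions. They satisfy
\[ Y_0=I_n,\qquad Y_{j-1}-Y_j=a_jb_j^*,\qquad Y_{nN}=I_n-A^*B=0. \]
We estimate the cost of this path from $I_n$ to $0$.

Let $f(0)=0$, and let $f'$ be the integrand in $ii$). Then $f$ is increasing and convex on $[0,1]$. Put $\Phi(Y)=\sum_lf(\sigma_l(Y))$, where the singular values $\sigma_l$ are in decreasing order. Fix $j$, and write $Y=Y_{j-1}$, $Z=Z_{j-1}$. Obtain $\Xi$ from a singular value decomposition of $Y$ by replacing each $\sigma_l(Y)$ with $f'(\sigma_l(Y))$. Convexity and Fact 2 give
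\begin{align*}
\Phi(Y)-\Phi(Y_j)&\le\sum_lf'(\sigma_l(Y))\big(\sigma_l(Y)-\sigma_l(Y_j)\big)\\
&\le\re\tr\Xi^*(Y-Y_j)\le|\Xi^*a_j|\,|b_j|.
\end{align*}
Here $\Xi\Xi^*=\kappa I+(I-(1-\eps)YY^*)^{-1}$.

Now consider the block row $\Theta=[\,Z_0^*(I-ZZ^*),\ \sqrt\eps\,Y\,]$. It satisfies $\Theta\Theta^*=I-(1-\eps)YY^*$, and it maps the vector $(\gamma_j,\eps^{-1/2}Z^*\gamma_j)$ to $a_j$. Since $\Theta^*(\Theta\Theta^*)^{-1}\Theta$ is an orthogonal projection, (\ref{row}) gives
\[ |\Xi^*a_j|^2\le\kappa|a_j|^2+|\gamma_j|^2+\frac{|b_j|^2}{\eps\rho^2}. \]
Summing over $j$, and using the Cauchy--Schwarz inequality and (\ref{sums}), we obtain
\[ nf(1)=\Phi(I_n)-\Phi(0)\le n\Big(\frac\kappa p+\frac{2N}\rho+\frac1{\eps\rho^2}\Big)^{1/2}. \]
This is $ii$).

For $iii$), let $X=(C-I)(C+\delta I)^{-1}$. We have
\[ |(C+\delta I)x|^2-|(C-I)x|^2\ge(1+\delta)\big(|Hx|^2-(1-\delta)|x|^2\big). \]
The right side is nonnegative on the range of $H$, so at most $nN_2$ singular values of $X$ exceed 1. None exceeds $1/\delta$, because
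\[ |(C-I)x|^2\le|Cx|^2+|x|^2\le\delta^{-2}|(C+\delta I)x|^2. \]
Finally $X(B+\delta A)=B-A$, while $|(B+\delta A)\xi|\ge|\xi|$ and $|(B-A)\xi|=\sqrt{q/p}\,|\xi|$. So $n$ singular values are at most $\sqrt{q/p}$. It follows that
\[ \Big(\frac{\rho-1}{\rho+\delta}\Big)^{nN}\le\prod_j\Big|\frac{\lambda_j-1}{\lambda_j+\delta}\Big|=|\det X|\le\delta^{-nN_2}(q/p)^{n/2}. \]
\eop

\subsection{From a Matrix to a Flock}

We next prove a converse to Lemma 2.

\medskip
\textbf{Definition 2}: A {\it seed} for $p\in(0,1)$ consists of a real $k\times k$ matrix $C$, an orthogonal projection $P$ and a vector $a\in\R^k$ such that
\[ Ca=Pa,\qquad|Pa|=1,\qquad|a|^2=1/p,\qquad C+C^\top\succeq P. \]
Its {\it type} is $(k_1,k_2)$, where $k_1={\rm rank}\,P$ and $k_2=k-k_1$. Both numbers are positive. Its {\it rate} is the least real part of an eigenvalue of $C$.

\medskip
\textbf{Theorem 3}: Let the masses be arbitrary, with informed fraction $p$. Suppose that a seed for $p$ has rate greater than $r>0$, and that
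\[ k_1\le N_1,\qquad k_2\le N_2,\qquad k\le N-2n-2. \]
Then, for every $\bar x$ in general position, there is a nondegenerate design on the complete graph with $\rho>r$. The global minimizers of its total potential are exactly the congruent copies of $\bar x$.

\textbf{Proof}: We identify quadratic forms with their matrices.

{\it Step 1: a model pencil.} Let $\Lambda=C+C^\top-P\succeq0$. Then $\Lambda a=C^\top a$ and $a^\top\Lambda a=1$. Write
\[ \Lambda=\Lambda_0+GG^\top,\qquad G\in\R^{k\times2},\qquad\Lambda_0\succeq0,\qquad\Lambda_0a=\Lambda_0Pa=0. \]
To do so, take $GG^\top=\Lambda^{1/2}P'\Lambda^{1/2}$, where $P'$ projects onto $\Lambda^{1/2}{\rm span}\{a,Pa\}$. For $\mu>0$, define on $\R^k\times\R^2$
\[ {\cal K}(y,\xi)=\min_{\zeta\in\R}\big\{|C^\top(y-\zeta a)|^2+\mu|\xi-G^\top(y-\zeta a)|^2\big\}. \]
Its kernel is spanned by $(a,0)$. Let
\[ Q_0(s)={\rm diag}\big(s^2I_k+s(P+\Lambda_0),\ sI_2\big)+{\cal K}. \]
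The polynomial $\det Q_0$ has degree $2k+2$, vanishes at $0$, and has no positive root.

Keeping $\zeta$ as a variable gives a matrix of order $k+3$. Its determinant is a positive constant times $\det Q_0(s)$, since $Q_0$ is its Schur complement. If we eliminate $\xi$ instead of $\zeta$, we get a factor $(s+\mu)^2$ and the form
\[ s^2|y|^2+s\,y^\top Py+s\,z^\top\Lambda_0z+\frac{s\mu}{s+\mu}|G^\top z|^2+|C^\top z|^2,\qquad z=y-\zeta a. \]
As $\mu\to\infty$, its matrix in the variables $(y,\zeta)$ tends to
\[ \begin{pmatrix}(sI+C)(sI+C^\top)&-(sI+C)C^\top a\\-a^\top C(sI+C^\top)&s+|C^\top a|^2\end{pmatrix}, \]
whose determinant is $s\det(sI+C)^2$. Thus $2k+1$ roots of $\det Q_0$ converge to the roots of this polynomial. The remaining root tends to infinity. It is real by conjugate symmetry, so it tends to $-\infty$. Fix $\mu$ so large that the only root in $\re s\ge-r$ is a simple root at $0$.

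{\it Step 2: the core.} In this step and the next we work with one spatial component, $x\in\R^N$. Choose $k_1$ informed and $k_2$ uninformed agents as the {\it core}. In each of the two groups, call one core agent the {\it anchor}, and attach to it all agents of that group outside the core. Let $\hat m_i$ be the mass of core agent $i$ together with the agents attached to it.

Number the core agents of one group $1,2,\ldots$, and for $j\ge2$ consider
\[ \Big(\sum_{i\le j}\hat m_i\Big)^{-1}\sum_{i<l\le j}\hat m_i\hat m_l(x_i-x_l)^2. \]
In the coordinates $\sqrt{\hat m_i}\,x_i$, these forms are nested orthogonal projections of rank $j-1$ that annihilate $(\sqrt{\hat m_i})$. Their nonnegative combinations are Laplacian forms, and they realize any nonnegative spectrum on the complement of that vector.

The matrix $P+\Lambda_0$ fixes $Pa$ and annihilates $a-Pa$. On the complement of these two vectors it dominates a projection of rank $k_1-1$. So it has there $k_1-1$ eigenvalues that are at least 1, and $k_2-1$ further nonnegative ones. Assign the former to the informed group and the latter to the uninformed group, and match eigenvectors. We obtain weights $w_{ij}\ge0$ on the core and linear coordinates $y\in\R^k$ for the core such that
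\[ |y|^2=\sum_{\rm core}\hat m_ix_i^2,\qquad y^\top(P+\Lambda_0)y=\sum_{\rm core}h_i\hat m_ix_i^2+\sum_{i<j}w_{ij}(x_i-x_j)^2. \]
We match the indicator vectors of the two groups with positive multiples of $Pa$ and $a-Pa$. Since $|Pa|^2/|a|^2=p$, constant vectors $x$ then correspond to multiples of $a$.

{\it Step 3: the attached agents.} There are at least $2n+2$ attached agents, so we can choose $n$ of them with the same anchor $o$. Call them the {\it frame}. Join each frame agent $j$ to $o$ with weight $\eps^{-4}$, and put $\eta_j=(x_j-x_o)/\eps^2$. Join every other attached agent $j$ to its anchor $o(j)$ with weight $\eps^{-2}$, and put $\xi_j=(x_j-x_{o(j)})/\eps$. Finally add $\eps$ to every weight, so that the graph is complete.

Use the coordinates $(y,\xi,\eta)$, and let $\eps\to0$. The mass form tends to $|y|^2$, and the damping form tends to
\[ y^\top(P+\Lambda_0)y+|\xi|^2+|\eta|^2. \]
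Two of the $\xi_j$ serve as the variable $\xi$ of Step 1. For each further $\xi_j$, add $2r\xi_j^2$ to ${\cal K}$.

Given $x$, take the affine function on $\R^n$ that vanishes at $\bar x^o$ and equals $x_j-x_o$ at $\bar x^j$ for each frame agent $j$. Let $\Pi x$ be $x$ minus the values of this function at $\bar x^1,\ldots,\bar x^N$. Define
\[ \Omega(x)={\cal K}\big(y(\Pi x),\xi(\Pi x)\big). \]
This form is nonnegative. It vanishes exactly when $\Pi x$ is constant, that is, when $x_i$ is an affine function of $\bar x^i$. In particular $\Omega(x)=\sum_{i<j}\omega_{ij}(x_i-x_j)^2$ for some real $\omega_{ij}$. Since $\Pi$ changes $y$ by $O(\eps^2|\eta|)$ and $\xi$ by $O(\eps|\eta|)$, the form $\Omega$ tends to ${\cal K}(y,\xi)$.

{\it Step 4: the potentials.} Let $\psi(t)=t^2+2/t-3$. This function is strictly convex on $(0,\infty)$, and $\psi(1)=\psi'(1)=0$. Put
\[ V^{ij}(d)=\tfrac12\omega_{ij}d^2+c_{ij}\,\psi\big(d^2/|\bar x^i-\bar x^j|^2\big)+{\rm const}. \]
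Take $c_{ij}=c\eps^{-4}$ for the edges of the simplex formed by $o$ and the frame, and $c_{ij}=\eps$ otherwise. Each $V^{ij}$ is strictly convex in $d^2$ and tends to infinity at $0$ and $\infty$. A suitable constant makes it nonnegative, so it is admissible. Up to a constant, $V$ is the sum of $\frac12\Omega$ over the $n$ components and of the $\psi$ terms. All these terms are nonnegative, and they vanish together exactly at the congruent copies of $\bar x$.

The Hessian at $\bar x$ tends to ${\cal K}\otimes I_n+c{\cal R}(\eta)$. Here ${\cal R}$ is a positive combination of the squared first variations of the edge lengths of the simplex. Its kernel consists of the infinitesimal rotations about $o$, and has dimension $n(n-1)/2$. Fix $c$ so that the nonzero eigenvalues of $c{\cal R}$ exceed $r$.

The full pencil $s^2M_\eps+sD_\eps+K_\eps$ now tends to the direct sum of $n$ copies of $Q_0(s)$, some scalars $s+2r$, and $sI+c{\cal R}$. The only root of the limit in $\re s\ge-r$ is $0$, with multiplicity $n(n+1)/2$.

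No root in this half-plane can escape to infinity. Indeed, the limit of $M_\eps+D_\eps$ is positive definite, so $K_\eps\preceq c'(M_\eps+D_\eps)$ for small $\eps$ and some fixed $c'$. A nonreal root $s$ with null vector $z$ satisfies
\[ z^*D_\eps z=-2\re s\ z^*M_\eps z,\qquad z^*K_\eps z=|s|^2\,z^*M_\eps z. \]
Hence $|s|^2\le c'(1+2r)$ if $\re s\ge-r$. Real roots are nonpositive. By Hurwitz's theorem, for small $\eps$ exactly $n(n+1)/2$ roots lie in $\re s\ge-r$. The rigid motions already supply this many zero roots. So the design is nondegenerate and $\rho>r$. \eop

\subsection{Construction of Seeds}

We first run the proof of Theorem 2 backward, with the $Z_j$ moving along a quarter circle. Take angles $0=\theta_0\le\cdots\le\theta_k=\pi/2$ and numbers $\tau_j>0$. With $\phi_j=(\theta_{j-1}+\theta_j)/2$, put
\[ \gamma_j=\sqrt{\tau_j}\,(\sin\phi_j,-\cos\phi_j),\qquad a_j=\sqrt{\tau_j}\sin\phi_j,\qquad b_j=\frac2{\sqrt{\tau_j}}\sin\frac{\theta_j-\theta_{j-1}}2. \]
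Let $W$ be lower triangular, with $W_{jl}=\gamma_j\cdot\gamma_l$ for $l<j$ and $W_{jj}=\tau_j/2$.

For $z_j=(\cos\theta_j,\sin\theta_j)$ we have $z_{j-1}-z_j=b_j\gamma_j$ and $\gamma_j\perp z_{j-1}+z_j$. Hence
\[ (Wb)_j=\gamma_j\cdot\big(z_0-\tfrac12(z_{j-1}+z_j)\big)=a_j. \]
Also $a_jb_j=\cos\theta_{j-1}-\cos\theta_j$, and $W+W^\top$ is the Gram matrix of the $\gamma_j$. Thus
\begin{equation}
Wb=a,\qquad a\cdot b=1,\qquad W+W^\top\succeq aa^\top. \label{circle}
\end{equation}
If $|b|=1$ and $|a|^2=1/p$, then $(W^{-1},bb^\top,a)$ is a seed of type $(1,k-1)$ and rate $2/\max\tau_j$.

In the next three lemmas $k\to\infty$, and $p$ depends on $k$, with $kq$ bounded away from zero.

\medskip
\textbf{Lemma 3}: The $\theta_j$ and $\tau_j$ can be chosen so that $|b|=1$, $|a|^2=1/p$ and $\max\tau_j\le(1+o(1))T(p)/k$.

\textbf{Proof}: By passing to subsequences, assume that $p\to p_0$.

Suppose first that $0<p_0<1$. For $\kappa>-1$, the solution of $\theta'=\Delta_\kappa(\theta)$ with $\theta(0)=0$ reaches $\pi/2$ at time $F(\kappa)$. Put $\theta_j=\theta(jF(\kappa)/k)$, and give all $\tau_j$ the common value $\tau=\sum_j4\sin^2\frac{\theta_j-\theta_{j-1}}2$. Then $|b|=1$. By Riemann sums, locally uniformly in $\kappa$,
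\[ k\tau\to F\int_0^F\theta'^2\,dt=EF,\qquad|a|^2\to E\int_0^F\sin^2\theta\,dt=(E^2)'. \]
Since $(E^2)'$ is strictly decreasing, the intermediate value theorem gives values $\kappa\to\kappa_{p_0}$ with $|a|^2=1/p$. Then $k\tau\to T(p_0)$ by Lemma 1.

In the other two cases we begin with a ramp of length $\ell$ and height $\beta\le\pi/2$:
\[ \theta_j=\frac{j\beta}\ell,\qquad\tau_j=\frac{4\ell\sin^2(\beta/2\ell)}{1-\cos\beta}\le\frac3\ell\qquad(1\le j\le\ell). \]
It contributes $1-\cos\beta$ to $|b|^2$.

If $p_0=0$, take $\beta=\pi/2$ and $\ell=\lceil k\sqrt p\,\rceil$. The ramp contributes at most 3 to $|a|^2$. For $j>\ell$ put $\theta_j=\pi/2$, so that $b_j=0$ and $a_j^2=\tau_j$. A common value $\tau_j\le1/(p(k-\ell))$ then gives $|a|^2=1/p$. Since $\ell=o(k)$, $1/\ell=o(1/(pk))$ and $T\sim1/p$, the claim follows.

If $p_0=1$, take $\ell=\lceil k/\sqrt{\log(1/q)}\,\rceil$. For $j>\ell$ put
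\[ \tan\frac{\theta_j}2=\Big(\tan\frac\beta2\Big)^{\frac{k-j}{k-\ell}},\qquad\tau_j=\frac{2\sin\frac{\theta_j-\theta_{j-1}}2}{\sin\phi_j}=2\tanh\frac{\log\cot(\beta/2)}{2(k-\ell)}. \]
For these $j$ we have $a_j=b_j$, so together they contribute $\cos\beta$ to both $|a|^2$ and $|b|^2$. Thus $|b|=1$. As $\beta\to0$ and $\ell\to\infty$,
\[ |a|^2-1=\sum_{j\le\ell}\tau_j\sin^2\phi_j-(1-\cos\beta)=\big(\tfrac23-\tfrac12+o(1)\big)\beta^2. \]
By continuity, some $\beta\sim\sqrt{6q}$ gives $|a|^2=1/p$. Then $\max\tau_j\le(1+o(1))\log(1/q)/(2k)$, as required. \eop

This seed has $k_1=1$. To make use of many informed agents we must enlarge the projection.

\medskip
\textbf{Lemma 4}: Suppose that $p$ is bounded away from zero, $k_2<k$, and $k_2^2/(kT(p))\to\infty$. Then there are seeds for $p$ of type $(k-k_2,k_2)$ and rate at least $(2-o(1))k/T(p)$.

\textbf{Proof}: Write $T=T(p)=O(\log k)$, and put $\ell=\lceil4k/k_2\rceil$ and $\alpha=(4\ell T/k)^2$. By hypothesis $\alpha=o(T/k)$. Apply Lemma 3 with $\tilde p$ in place of $p$, where $1/\tilde p-1=(1-\alpha)^{-2}q/p$. By Lemma 1, $T(\tilde p)\sim T$. Set
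\[ W'=(1-\alpha)W+\alpha I,\qquad a'=W'b=(1-\alpha)a+\alpha b. \]
Since $a-b\perp b$, we have $a'\cdot b=1$ and $|a'|^2=1/p$. By (\ref{circle}) and convexity,
\[ W'+W'^\top\succeq(1-\alpha)aa^\top+\alpha bb^\top+\alpha I\succeq a'a'^\top+\alpha I. \]

Divide the indices into at most $k_2/4+1$ consecutive blocks of length at most $\ell$. Consider the vectors $x\perp b$ such that $\sum x_j\gamma_j=0$ on each block. These are at most $k_2/2+3$ linear conditions. So for large $k$ we can choose a space ${\cal X}$ of such vectors with dimension $k-k_2-1$. It is orthogonal to $a$ and $b$, and hence to $a'$.

On ${\cal X}$, the matrix $W$ acts as its block diagonal part. The entries of $W$ are bounded by $2T/k$, so each diagonal block has norm at most $2\ell T/k=\sqrt\alpha/2$. Hence $|W'x|\le\sqrt\alpha\,|x|$ on ${\cal X}$.

Let $P$ be the projection onto ${\rm span}\{b\}\oplus{\cal X}$. Then $Pa'=b$ and
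\[ W'PW'^\top\preceq a'a'^\top+\alpha I\preceq W'+W'^\top. \]
Therefore $(W'^{-1},P,a')$ is a seed. The diagonal entries of the triangular matrix $W'$ are positive and at most $(1+o(1))T/(2k)$. \eop

When very few agents are uninformed we use a different seed.

\medskip
\textbf{Lemma 5}: If $p\to1$, there are seeds for $p$ of every type, with rate $(2+o(1))k/\log(1/q)$.

\textbf{Proof}: For an integer $\ell$ define $R,r>0$ by $R^2=(4\ell^2-1)/3$ and $R=2r-1$. Choose the largest $\ell$ for which $r\le2k/(5+\log(1/q))$. Then $\ell\to\infty$, $\ell=o(k)$, $r\sim2k/\log(1/q)$ and $\ell\le R\le2\ell$.

Let $S$ be the lower shift on $\R^k$, and put
\[ C=\tfrac12I+\tfrac R2(I-S)(I+S)^{-1}. \]
This matrix is triangular, with all diagonal entries equal to $r$. For $z\in\R^k$ put $a=(I+S)z$ and $b=Ca$. Then $2b-a=R(I-S)z$, and so
\begin{equation}
a\cdot(2b-a)=Rz_k^2. \label{zk}
\end{equation}
In particular $C+C^\top\succeq I$.

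With $z_0=0$, the condition $b\perp a-b$ is the equation
\[ \sum_{j=1}^k\big[(z_j+z_{j-1})^2-R^2(z_j-z_{j-1})^2\big]=0. \]
By Fact 3, the values of $q(z)=|a-b|^2/|a|^2$ on its nonzero solutions form an interval. By (\ref{zk}), $1-2q(z)=Rz_k^2/|a|^2$ on these solutions.

Since $\sum_{j\le\ell}(2j-1)^2=\ell R^2$, one solution is $(0,\ldots,0,1,2,\ldots,\ell)$. It has $1-2q(z)=\ell/R\to\sqrt3/2$, so $q(z)>q$ for large $k$. Another solution is
\[ (1,2,\ldots,\ell,\ \ell\lambda,\ldots,\ell\lambda^{k-\ell}),\qquad\lambda=\frac r{r-1}=\frac{R+1}{R-1}. \]
Here $a_j=b_j$ for $j>\ell$. Thus $|a-b|^2$ is the same as for the first solution, and is at most $\ell R^2$. Also $|a|^2\ge Rz_k^2$. Hence
\[ q(z)\le(R/\ell)\lambda^{-2(k-\ell)}\le2e^{-2(k-\ell)/r}\le e^{5-2k/r}\le q. \]

So some solution has $q(z)=q$. Scale it so that $|b|=1$; then $|a|^2=1/p$. Any orthogonal projection $P$ with $Pb=b$ and $P(a-b)=0$ completes the seed. Its rank can be any number from $1$ to $k-1$. \eop

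\subsection{Proof of Theorem 1}

We may assume that $p\to p_0\in[0,1]$. Since the mass ratios are bounded, $p$ and $q$ are comparable to $N_1/N$ and $N_2/N$. In particular $\log(1/q)=O(\log N)$.

We begin with the upper bounds. If $p_0=0$, use Theorem 2$\,i$) and $T\sim1/p$. If $0<p_0<1$, consider designs with $\rho/N\to c>0$ along a subsequence. In Theorem 2$\,ii$) let $N\to\infty$ and then $\eps\to0$. The substitution $t=\cos\theta$ shows that the integral tends to $E(\kappa)$. Hence $T(p_0)\le2/c$.

If $p_0=1$, take logarithms in Theorem 2$\,iii$). Whenever the denominator below is positive, we get
\[ \rho^*\le1+\frac{(1+\delta)N}{\frac12\log(p/q)-N_2\log(1/\delta)}. \]
The choice $\delta=1$ completes the upper bound in $i$). If $N_2=o(\log N)$, then $\log(1/q)\sim\log N$. Letting $N\to\infty$ and then $\delta\to0$ gives the upper bound in $iii$).

For the lower bounds we apply Theorem 3. If $p_0=0$, take $k=N_2-2n-2\sim N$ and the seed of Lemma 3. If $p_0>0$, take $k=N-2n-2$ and $k_2=N_2$. Then $T=O(\log N)$, so Lemma 4 applies under the hypothesis of $ii$). This proves $ii$), and also $i$) when $p_0<1$. If $p_0=1$, Lemma 5 gives the lower bounds in $i$) and $iii$). \eop

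\section{Extensions and Discussions}

The exponent describes the motion at large times. The following estimate shows that a large exponent always comes with a transient.

\medskip
\textbf{Remark 2}: Start the group at a global minimizer of $V$, with the same velocity error $e\ne0$ for all agents. The energy $J=\frac12\sum m_i|v^i-v^0|^2+V-\min V$ is nonincreasing along (\ref{model}). Suppose that $J(t)\le c^2e^{-2rt}J(0)$ for all $t\ge0$. Summing (\ref{model}) over $i$ and integrating in time gives
\[ m|e|=\Big|\int_0^\infty\sum_ih_im_i(v^i-v^0)\,dt\Big|\le\int_0^\infty\sqrt{2pmJ}\,dt\le m|e|\sqrt p\;\frac{1+\log c}r. \]
Hence $c\ge\exp(r/\sqrt p-1)$. An estimate with exponent $r$ can therefore guarantee a decrease of energy only after time $p^{-1/2}-1/r$.

\medskip
\textbf{Remark 3}: The designs of Theorem 3 use large gains and may be prestressed. That is, $\bar x$ minimizes the total potential, but a pair of agents need not be at the minimum of its own potential. We make no claim about robustness or the size of the basin of attraction. The upper bounds also apply to sparse graphs and bounded gains, but we do not claim that they are sharp there.

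\medskip
\textbf{Remark 4}: Theorem 1 shows that $\rho^*T(p)/N$ changes from 1 to 2 as $N_2$ grows from $o(\log N)$ to beyond $\sqrt{N\log N}$. We have not located the transition within this range.

\section{Examples}

Both examples have unit masses on a line, with each pair of neighbors at the minimum of its potential. We write $k_{ij}$ for the second derivative of $V^{ij}$ there.

\medskip
\textbf{Example 1}: Take nine agents, all informed except the ninth. Put $(w_{i9},k_{i9})=(1/3,8/27)$, and put $(w_{ij},k_{ij})=(1/6,5/27)$ for $i,j\le8$. The seven modes that sum to zero on the informed agents and vanish at agent 9 each have the polynomial $s^2+\frac83s+\frac{16}9=(s+\frac43)^2$. With $g=\frac13s+\frac8{27}$, the other two modes give
\[ (s^2+s+g)(s^2+8g)-8g^2=s\big(s+\tfrac43\big)^3. \]
So $\rho=4/3$. If the ninth agent is informed as well, no design has $\rho>1$.

\medskip
\textbf{Example 2}: Take a path of $N$ agents with $w_{i,i+1}=k_{i,i+1}=1$, and inform only agent 1. Define $(Sx)_i=x_i-x_{i+1}$ for $i<N$ and $(Sx)_N=0$. Then
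\[ s^2I+sD+K=(sI+S^\top+e_Ne_N^\top)(sI+S). \]
Both factors are triangular, and the determinant is $s(s+1)^{2N-1}$. So, on a line, one informed agent and unit nearest-neighbor gains give $\rho=1$ for every $N$. This is half of the limiting optimum in Corollary 1.

\section{Conclusions}

For the control law of \cite{W}, the cap 1 on the convergence exponent is special to the fully informed group. For large groups with bounded mass ratios and unrestricted interaction gains, we determined the order of the best local exponent for every proper, nonempty set of informed agents. We also found its leading constant outside one intermediate range of $N_2$. The best informed mass fraction tends to $8/\pi^2$. The constant in the intermediate range, and the optimum under limits on gains or degrees, remain open.

\section{Appendix: Matrix Theory Preliminaries}

\textbf{Fact 1} (Pontryagin; see \cite[Chapter 5]{GLR}): Let ${\cal G}$ be an invertible Hermitian matrix with $\nu$ positive eigenvalues, and let ${\cal GA}$ be Hermitian. Then ${\cal A}$ has an invariant subspace of complex dimension $\nu$ on which $z^*{\cal G}z\ge0$.

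\medskip
\textbf{Fact 2} (von Neumann; see \cite{HJ}): For square matrices of the same order, $\re\tr X^*Y\le\sum_l\sigma_l(X)\sigma_l(Y)$, where both lists of singular values are in decreasing order.

\medskip
\textbf{Fact 3}: The zero set of a real quadratic form in at least three variables, if nonempty in real projective space, is connected there. Indeed, for a nondegenerate form of signature $(i,j)$ it is the quotient of $S^{i-1}\times S^{j-1}$ by a simultaneous sign change, with $i+j\ge3$. For a degenerate form, every zero is joined to a fixed point of the kernel by a line of zeros.

\begin{thebibliography}{99}

\bibitem{W} L. Wang, H. Shi, T. Chu, W. Zhang and L. Zhang, ``Flocking control of groups of mobile autonomous agents via local feedback,'' arXiv preprint, February 2005.

\bibitem{Su} H. Su, X. Wang and Z. Lin, ``Flocking of multi-agents with a virtual leader,'' {\it IEEE Trans. Automat. Control}, vol. 54, 2009.

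\bibitem{PS} M. Pirani and S. Sundaram, ``On the smallest eigenvalue of grounded Laplacian matrices,'' arXiv:1406.2271.

\bibitem{HB} H. Hao and P. Barooah, ``Control of large 1D networks of double integrator agents: role of heterogeneity and asymmetry on stability margin,'' arXiv:1011.0791.

\bibitem{FL} P. Freitas and P. Lancaster, ``On the optimal value of the spectral abscissa for a system of linear oscillators,'' {\it SIAM J. Matrix Anal. Appl.}, vol. 21, 1999.

\bibitem{MNM} F. Molnar, T. Nishikawa and A. E. Motter, ``Asymmetry underlies stability in power grids,'' arXiv:2103.10952.

\bibitem{MBDM} A. N. Montanari, A. E. D. Barioni, C. Duan and A. E. Motter, ``Optimal flock formation induced by agent heterogeneity,'' arXiv:2504.12297.

\bibitem{MZM} A. N. Montanari, P. Zanin and A. E. Motter, ``Disorder-promoted stability,'' arXiv:2609.25226.

\bibitem{KL} M. G. Krein and H. Langer, ``On some mathematical principles in the linear theory of damped oscillations of continua I, II,'' {\it Integral Equations Operator Theory}, vol. 1, 1978.

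\bibitem{Liv} M. S. Liv\v{s}ic, {\it Operators, Oscillations, Waves (Open Systems)}, American Mathematical Society, 1973.

\bibitem{Fano} R. M. Fano, ``Theoretical limitations on the broadband matching of arbitrary impedances,'' {\it J. Franklin Inst.}, vol. 249, 1950.

\bibitem{Z} O. J. Zobel, ``Distortion correction in electrical circuits with constant resistance recurrent networks,'' {\it Bell Syst. Tech. J.}, vol. 7, 1928.

\bibitem{Sou} G. W. Soules, ``Constructing symmetric nonnegative matrices,'' {\it Linear Multilinear Algebra}, vol. 13, 1983.

\bibitem{Con} R. Connelly, ``Rigidity and energy,'' {\it Invent. Math.}, vol. 66, 1982.

\bibitem{Aul} B. Aulbach, {\it Continuous and Discrete Dynamics near Manifolds of Equilibria}, Springer, 1984.

\bibitem{GLR} I. Gohberg, P. Lancaster and L. Rodman, {\it Indefinite Linear Algebra and Applications}, Birkh\"auser, 2005.

\bibitem{HJ} R. A. Horn and C. R. Johnson, {\it Matrix Analysis}, 2nd ed., Cambridge University Press, 2013.

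\end{thebibliography}

\end{document}
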